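# The Step-Size Regularizer Determines the Smoothness Threshold of a Self-Adaptive Viscosity Algorithm for Split Problems with Multiple Output Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** The viscosity-type algorithm of Asad, Dilshad, Filali and Akram uses no operator norms. We study how far it extends to unbounded closed operators. We consider classes of smooth problems, subject to a demiclosedness condition, in which the $n$-th application of an operator costs a factor $\omega(n)$. The answer depends on the regularizer $\theta_k\le1$ in the denominators of the step sizes, through the numbers $\kappa_k=\omega\big(\sum_{j\le k}\log(e\,\omega(j+1)/\theta_j)\big)^{-2}$. If the viscosity weights are $o(\kappa_k)$, the iterates converge strongly to a point in the closure of the solution set. Suppose that one of the two families of constraints has at least two output sets and that all regularizers are of the same order. Then, admissible weights that succeed on the whole class exist if and only if $\sum\kappa_k=\infty$. In this setting, Carleman's quasi-analyticity condition is not sufficient, even for constant regularizers, and the choice $\theta_k=\exp(-k^b)$ lowers the critical Gevrey order from $1/2$ to $1/(2+2b)$. The counterexamples are feasibility problems with two orthants and, under regular growth assumptions, linear problems with three diagonal operators.

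**Keywords:** split problems with multiple output sets; self-adaptive step size; viscosity approximation method; unbounded operator; quasi-analytic vector

**MSC:** 47J25; 47H05; 65J10

## 1. Introduction

Let $\mathcal K$ and $\mathcal D$ be closed convex subsets of real Hilbert spaces $\mathcal H$ and $\mathcal H_1$, and let $A:\mathcal H\to\mathcal H_1$ be bounded and linear. The split feasibility problem of Censor and Elfving [1] asks for $x\in\mathcal K$ with $Ax\in\mathcal D$. López et al. [2] solved it with a Polyak-type step size that does not involve $\|A\|$.

Reich et al. [3] introduced the problem with multiple output sets. Reich and Tuyen [4] treated its null point version, and Godwin et al. [5] treated its generalized equilibrium version. In 2023, Asad et al. [6] combined the two: find a point of

$$\Omega=\{x:\ 0\in\mathcal M_i(A_ix),\ 0\le i\le N;\quad B_jx\in GEP(\psi_j,\varphi_j),\ 0\le j\le M\},\tag{1}$$

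where $A_0=B_0=I$ and the $\mathcal M_i$ are maximal monotone. As in [4], a constraint with operator $T$ and current residual $a$ receives its own step size

$$\rho\,\frac{\|a\|^2}{\|T^*a\|^2+\theta}.\tag{2}$$

We call $\theta$ the *regularizer*. For bounded operators, strong convergence holds for all positive bounded sequences of regularizers ([6], Theorem 1).

Formula (2) still makes sense when $T$ is unbounded, for example a differential operator, provided that the iterates are smooth. It is therefore natural to ask how much smoothness can replace boundedness.

The closest earlier work known to us is that of Caruso and Michelangeli [7]. They proved convergence of the conjugate gradient method for one equation with an unbounded nonnegative self-adjoint operator, under quasi-analyticity assumptions in the sense of [8]. If $n$ applications of $A$ and $A^*$ enlarge the data by at most $C^n\omega(1)\cdots\omega(n)$, quasi-analyticity for $A^*A$ corresponds to Carleman's condition

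$$\sum_n\omega(n)^{-2}=\infty.\tag{3}$$

For a bounded operator, Sulaver [9] found how quickly prescribed step sizes may vanish relative to the viscosity weights. The step sizes (2) are not prescribed, and the main task is to find how small they can become.

With several output sets, a long step for one constraint can create high frequencies that stall another constraint. The regularizer limits this interaction. Our results are as follows.

1. Theorem 1 extends the convergence theorem of [6] to smooth problems with any number of closed operators, which need not commute. Its hypothesis links $\omega$, the regularizers and the viscosity weights.
2. Theorem 2 gives a matching counterexample with two output sets when the regularizers are comparable. Together, the two theorems give an exact criterion for the existence of successful parameters. For constant regularizers, it is $\int_1^\infty dt/(\omega(t)^2\log(e\,\omega(t)))=\infty$, which is strictly stronger than (3). For every unbounded $\omega$, sufficiently small regularizers make every choice of the other parameters fail.
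3. Theorem 3 shows, under regular growth assumptions, that the same threshold is attained by linear problems with three commuting operators.

## 2. Preliminaries

From now on, $A_i:D(A_i)\subset\mathcal H\to\mathcal H_i$ and $B_j:D(B_j)\subset\mathcal H\to\mathcal H_j'$ are closed, densely defined linear operators. Points of $\Omega$ must lie in all their domains. The set $\Omega$ is convex but need not be closed. The map $h:\mathcal H\to\mathcal H$ is a contraction with constant $L<1$.

We write $R_r^{\mathcal M}=(I+r\mathcal M)^{-1}$. For bifunctions $\psi_j,\varphi_j$ on a closed convex set $\mathcal K_j$, the set $GEP(\psi_j,\varphi_j)$ consists of all $z\in\mathcal K_j$ with $(\psi_j+\varphi_j)(z,t)\ge0$ for every $t\in\mathcal K_j$. For a fixed $s_j>0$, the resolvent $z=Q_jy\in\mathcal K_j$ is defined by

$$(\psi_j+\varphi_j)(z,t)+s_j^{-1}\langle t-z,z-y\rangle\ge0\qquad\forall\,t\in\mathcal K_j.$$

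We assume the properties stated in ([6], Lemma 8): $Q_j$ is everywhere defined, single-valued and firmly nonexpansive, and its fixed point set is $GEP(\psi_j,\varphi_j)$. They hold when $\psi_j+\varphi_j$ is a monotone equilibrium bifunction in the standard sense of [10]. A *constraint* is a pair $(T,U)$ of the form $(A_i,R_r^{\mathcal M_i})$ with $r>0$, or $(B_j,Q_j)$.

The letters $c$ and $C$ denote positive constants that do not depend on the running indices.

**Definition 1.** A *gauge* is a nondecreasing function $\omega:[1,\infty)\to[1,\infty)$ such that $\omega(t)/t^d$ is nonincreasing for some $d>0$. The Gevrey gauge of order $s>0$ is $\omega(t)=t^s$.

**Definition 2.** Problem (1), together with $h$ and an initial point $x_0$, is *of class $\omega$* if $\Omega\ne\emptyset$ and the following holds. Each Hilbert space has a linear subspace of *smooth* vectors with norms $\|\cdot\|=\|\cdot\|_0\le\|\cdot\|_1\le\cdots$. There is a constant $C_0$ such that, for all $n\ge0$ and all smooth $x$:

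- **(C1)** Each $T\in\{A_i,A_i^*,B_j,B_j^*\}$ maps smooth vectors to smooth vectors, and $\|Tx\|_n\le C_0\,\omega(n+1)\|x\|_{n+1}$.
- **(C2)** Each $U\in\{h,R_r^{\mathcal M_i},Q_j\}$ maps smooth vectors to smooth vectors, and $\|Ux\|_n\le C_0(1+\|x\|_n)$.
- **(C3)** The point $x_0$ is smooth, and $\|x_0\|_n\le C_0$.
- **(C4)** A point $v$ belongs to $\overline\Omega$ if, for every constraint $(T,U)$, there are $v_l\in D(T)$ with $v_l\rightharpoonup v$ and $(I-U)Tv_l\to0$.

**Remark 1.** A consistent problem with bounded operators is of class $\omega\equiv1$. Take $\|\cdot\|_n=\|\cdot\|$. Condition (C4) then follows from the demiclosedness principle.

**Remark 2.** In the spirit of Nelson [11], call $x$ a *joint $\omega$-vector* if there is $R\ge1$ such that every composable product $W$ of $m\ge0$ of the operators in (C1) is defined at $x$ and satisfies

$$\|Wx\|\le R^{m+1}\omega(1)\cdots\omega(m).$$

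Consider a consistent system $\|A_ix-g_i\|\le\epsilon_i$, where $\epsilon_i\ge0$, with $h\equiv u$. If $x_0$, $u$ and the $g_i$ are joint $\omega$-vectors, the problem is of class $\omega$.

Indeed, call a vector smooth if all products are defined at it. With a common $R$, put

$$\|x\|_n=\max_{m\le n}\ \max_W\ \frac{\|Wx\|}{R^m\omega(1)\cdots\omega(m)}.$$

Then, (C1) and (C3) are immediate. The projection of $y$ onto the $i$-th ball lies on the segment $[y,g_i]$, which gives (C2). In (C4), the sequence $Tv_l$ is bounded, and both the ball and the graph of $T$ are weakly closed.

The next two lemmas are standard.

**Lemma 1.** *If $\mathcal M$ is maximal monotone, then $\|y-R^{\mathcal M}_{r'}y\|\le\max\{1,r'/r\}\,\|y-R_r^{\mathcal M}y\|$ for all $r,r'>0$.*

**Proof.** Let $a$ and $b$ be the residuals on the left and on the right. Monotonicity gives $\langle a/r'-b/r,\,b-a\rangle\ge0$. Hence, $(\|a\|-\|b\|)(\|a\|/r'-\|b\|/r)\le0$. □

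**Lemma 2** ([12])**.** *Let $u_k\ge0$ and $u_{k+1}\le(1-\alpha_k)u_k+\alpha_kc_k$, where $\alpha_k\in[0,1]$, $\sum\alpha_k=\infty$ and $\limsup c_k\le0$. Then, $u_k\to0$.*

The last lemma says that steps that are too short lose to the viscosity term; compare ([9], Proposition 5.5).

**Lemma 3.** *Let $\zeta_k\in[0,1]$, $\xi_k\ge0$ and $\sum\xi_k\le1/4$. Suppose that $t_0=1$ and, for $k<K$,*

$$t_{k+1}=\zeta_k+(1-\zeta_k-\sigma_k)t_k,\qquad 0\le\sigma_k\le\zeta_k/4+\xi_k.$$

*Then, $1/2\le t_k\le1$ for $k\le K$.*

**Proof.** We have $1-t_{k+1}=(1-\zeta_k)(1-t_k)+\sigma_kt_k$. By induction, $0\le1-t_k\le\frac14+\sum_{j<k}\xi_j$. □

## 3. Main Results

The algorithm of [6] reads as follows.

**Algorithm 1.** Given $x_k$, $k\ge0$:

**Step 1.** Put $a_{i,k}=(I-R^{\mathcal M_i}_{r_{i,k}})A_ix_k$ and compute

$$y_k=x_k-\sum_{i=0}^N\beta_{i,k}\tau_{i,k}A_i^*a_{i,k},\qquad \tau_{i,k}=\frac{\rho_{i,k}\|a_{i,k}\|^2}{\|A_i^*a_{i,k}\|^2+\theta_{i,k}}.$$

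**Step 2.** Put $b_{j,k}=(I-Q_j)B_jy_k$ and compute

$$z_k=y_k-\sum_{j=0}^M\gamma_{j,k}\lambda_{j,k}B_j^*b_{j,k},\qquad \lambda_{j,k}=\frac{\chi_{j,k}\|b_{j,k}\|^2}{\|B_j^*b_{j,k}\|^2+\vartheta_{j,k}}.$$

**Step 3.** Compute $x_{k+1}=\zeta_kh(x_k)+\delta_kx_k+\mu_kz_k$.

**Assumption 1.** The parameters are *admissible*, that is:

- (i) $\zeta_k>0$, $\delta_k\ge0$, $\inf\mu_k>0$, $\zeta_k+\delta_k+\mu_k=1$, $\zeta_k\to0$ and $\sum\zeta_k=\infty$;
- (ii) $\beta_{i,k}$, $\gamma_{j,k}$ and $r_{i,k}$ have a positive lower bound, and $\sum_{i=0}^N\beta_{i,k}=\sum_{j=0}^M\gamma_{j,k}=1$;
- (iii) $\rho_{i,k}$ and $\chi_{j,k}$ lie in a compact subset of $(0,2)$;
- (iv) the regularizers $\theta_{i,k}$ and $\vartheta_{j,k}$ lie in a bounded interval $(0,\Theta]$.

This covers Assumption 2 of [6], with the weights normalized over all indices including $0$. Assumption 1 is in force throughout. Let $\theta_k$ be the minimum of $1$ and all regularizers of iteration $k$, and put

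$$\ell_k=\log\frac{e\,\omega(k+1)}{\theta_k},\qquad n_k=\sum_{j=0}^k\ell_j,\qquad\kappa_k=\omega(n_k)^{-2}.\tag{4}$$

Note that $n_k\ge k+1$ and that $\kappa_k$ is nonincreasing. We call the regularizers *comparable* if those of iteration $k$ are all at most $C\theta_k$.

For a problem of class $\omega$, all iterates are well defined and smooth. Let $\hat x$ be the fixed point of $P_{\overline\Omega}\circ h$, and put

$$D_k=\sum_i\tau_{i,k}\|a_{i,k}\|^2+\sum_j\lambda_{j,k}\|b_{j,k}\|^2.$$

Apart from its bound on the step sizes, the next lemma follows [4,6].

**Lemma 4.** *For a problem of class $\omega$, the iterates are bounded, the step sizes of iteration $k$ are at most $C\theta_k^{-1/2}$, and*

$$\|z_k-\hat x\|^2\le\|x_k-\hat x\|^2-cD_k,\qquad\|x_k-y_k\|^2+\|y_k-z_k\|^2\le2D_k.\tag{5}$$

**Proof.** Let $(T,U)$ be a constraint, let $x$ be smooth, and put $a=(I-U)Tx$. Since $I-U$ is firmly nonexpansive, $\langle T^*a,x-p\rangle\ge\|a\|^2$ for $p\in\Omega$. By continuity, this also holds for $p=\hat x$.

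The step size $\tau$ in (2) satisfies $\tau^2\|T^*a\|^2\le\rho\tau\|a\|^2$. Therefore,

$$\|x-\tau T^*a-\hat x\|^2\le\|x-\hat x\|^2-(2-\rho)\tau\|a\|^2.$$

Convexity of $\|\cdot\|^2$ now gives (5) and $\|y_k-\hat x\|\le\|x_k-\hat x\|$. Boundedness follows from

$$\|x_{k+1}-\hat x\|\le(1-(1-L)\zeta_k)\|x_k-\hat x\|+\zeta_k\|h(\hat x)-\hat x\|.$$

Finally,

$$\tau\le\frac{2\|x-\hat x\|\,\|T^*a\|}{\|T^*a\|^2+\theta}\le\frac{\|x-\hat x\|}{\sqrt\theta}.\qquad\square$$

The next estimate takes the place of the operator norm.

**Lemma 5.** *For a problem of class $\omega$, let $(T,a)$ be $(A_i,a_{i,k})$ or $(B_j,b_{j,k})$. Then,*

$$\|T^*a\|\le C\,\omega(n_k)(1+\|a\|).$$

**Proof.** Put $n=\lceil n_k\rceil$, $w=\omega(5n)$ and $P_m(x)=1+\|x\|_m$. As long as the norm indices do not exceed $5n$, conditions (C1) and (C2) give

$$P_m((I-U)Tx)\le CwP_{m+1}(x),\qquad P_m(T^*(I-U)Tx)\le Cw^2P_{m+2}(x)$$

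for every constraint. The bound on the step sizes then yields

$$P_m(y_l)\le Cw^2\theta_l^{-1/2}P_{m+2}(x_l),\qquad P_m(x_{l+1})\le Cw^4\theta_l^{-1}P_{m+4}(x_l).$$

Since $n+4k+3\le5n$, we can iterate down to $x_0$. By (C3),

$$\|a\|_n\le(Cw^4)^{k+1}\prod_{l\le k}\theta_l^{-1}.$$

Here, $k+1\le n$ and $\prod_{l\le k}\theta_l^{-1}\le e^n$. Multiplying the inequalities $w\le\omega(l+1)\,(5n/(l+1))^d$ for $l\le k$ gives

$$w^{k+1}\le e^n\left(\frac{(5n)^{k+1}}{(k+1)!}\right)^d\le e^{(1+5d)n}.$$

Hence, $\|a\|_n\le C^n$.

Let $v_0,v_1,v_2,\dots$ be the sequence $a,T^*a,TT^*a,\dots$. Since $\|v_m\|^2=\langle v_{m-1},v_{m+1}\rangle$, the norms $\|v_m\|$ form a log-convex sequence. By (C1), $\|v_n\|\le(C_0\omega(n))^n\|a\|_n$. Thus,

$$\|T^*a\|\le\|a\|^{1-1/n}\|v_n\|^{1/n}\le C\omega(n)(1+\|a\|).$$

As $n\le2n_k$, the lemma follows. □

**Theorem 1.** *If $\zeta_k/\kappa_k\to0$, then $x_k\to\hat x$ strongly for every problem of class $\omega$.*

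**Proof.** Let $E_k$ be the minimum of $1$ and the largest of the norms $\|a_{i,k}\|$, $\|b_{j,k}\|$. Lemma 5 and Assumption 1 give

$$D_k\ge c\,\kappa_kE_k^4.\tag{6}$$

Put $g_k=2\langle h(\hat x)-\hat x,\,x_{k+1}-\hat x\rangle$, which is a bounded sequence. Apply the inequality $\|v+v'\|^2\le\|v\|^2+2\langle v',v+v'\rangle$ to $v+v'=x_{k+1}-\hat x$, with $v'=\zeta_k(h(\hat x)-\hat x)$. Convexity and (5) give

$$\|x_{k+1}-\hat x\|^2\le(1-(1-L^2)\zeta_k)\|x_k-\hat x\|^2+\zeta_kg_k-cD_k.\tag{7}$$

By Lemma 2, it suffices to show that $\limsup(g_k-cD_k/\zeta_k)\le0$.

Suppose instead that $g_k-cD_k/\zeta_k\ge\epsilon>0$ along a subsequence. We may assume that $x_k\rightharpoonup v$ along it. On this subsequence, $D_k=O(\zeta_k)$. Thus, $E_k\to0$ by (6), while $y_k\rightharpoonup v$ and $x_{k+1}\rightharpoonup v$ by (5). Lemma 1 and (C4) give $v\in\overline\Omega$. Consequently, $g_k\to2\langle h(\hat x)-\hat x,v-\hat x\rangle\le0$, which is a contradiction. □

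By Remark 1, the case $\omega\equiv1$ contains ([6], Theorem 1). We now show that $\kappa_k$ is the correct scale. Consider the condition

$$\sum_k\max\{\kappa_k-C\zeta_k,\,0\}<\infty\quad\text{for some }C>0.\tag{8}$$

It holds if $\liminf\zeta_k/\kappa_k>0$. If $\sum\kappa_k<\infty$, it holds for all viscosity weights.

**Theorem 2.** *Let $\max\{N,M\}\ge2$, let the regularizers be comparable, and assume (8). Then, there is a split feasibility problem of class $\omega$, with two orthants as output sets and with constant $h$, such that $\operatorname{dist}(x_k,\Omega)\ge1/2$ for all $k$ and no weak cluster point of $\{x_k\}$ lies in $\overline\Omega$.*

As in the classical lower bounds for first-order methods [13], the iteration reaches one new coordinate per step. A small pulse in that coordinate keeps the step size of $A_2$ short. The operator $A_1$ carries the pulse to higher frequencies. Its entries are small enough to respect (C1), but its own step size compensates for their smallness.

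**Proof.** We use the first two null point constraints, with $\mathcal M_1$ and $\mathcal M_2$ equal to the normal cone of an orthant. If $N<2$, we use Step 2 of the algorithm instead, with zero bifunctions on the orthant. In both cases, the resolvents are projections. All remaining constraints are void, that is, $T=U=I$.

*Part 1: the frequencies.* In each pair $\{2l-1,2l\}$, $l\ge1$, mark one index at which $\ell_k$ is largest. A marked index is adjacent to at most one other marked index. Whenever two are adjacent, keep only one, with the larger value of $\ell_k$. The resulting set $S$ contains neither $0$ nor two consecutive integers. For each $j\ge1$, there is $j'\in S$ with $|j-j'|\le2$ and $\ell_{j'}\ge\ell_j$. Put

$$m_k=1+\frac1{4d}\sum_{j\in S,\ j<k}\ell_j.$$

Then, $k+1\le n_k\le\ell_0+20d\,m_{k+3}$. Therefore,

$$\omega(k+1)\le C\omega(m_k),\qquad\omega(m_{k+3})^{-2}\le C\kappa_k.\tag{9}$$

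*Part 2: the amplitudes.* Put $\bar q_0=1$ and $\bar q_k=\max\{\bar q_{k-1}/2,\,1/\omega(m_k)\}$. This sequence is nonincreasing. For $k\ge3$, (9) gives

$$\bar q_k^{\,2}\le C\kappa_k+C(\kappa_{k-3}-\kappa_k)+(\bar q_{k-1}-\bar q_k).$$

The two differences are nonnegative and summable. By (8), a sufficiently small constant multiple $q_k$ of $\bar q_k$ satisfies

$$4q_k^2\le\frac{\zeta_k}4+\xi_k,\qquad(1+\Theta)q_k^2\le1,\qquad\frac{q_k}2\le q_{k+1}\le q_k,\qquad q_k\ge\frac c{\omega(m_k)},\tag{10}$$

where $\xi_k\ge0$ and $\sum\xi_k\le1/4$.

*Part 3: the problem.* Put $c_{i,k}=\mu_k\beta_{i,k}\rho_{i,k}\le2\mu_k$. Choose $\alpha\in(0,1)$ with $c_{i,k}\ge12\alpha$ for all $i,k$, and put $\eta=\alpha^2/16$. Note that $1-\zeta_k\ge\mu_k\ge\alpha$.

Let all spaces be $\ell^2$, with orthonormal basis $u,e_0,e_1,\dots$. Both output sets are the orthant of vectors with nonpositive coordinates. Put $f_k=e_k-\eta e_{k+1}$. Let $g_k=e_k$ for $k\in S$ and $g_k=f_k$ otherwise. On their maximal domains, define

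$$A_1x=\sum_{k\in S}\varepsilon_k\langle x,f_k\rangle e_k,\qquad A_2x=\langle x,u\rangle u+\sum_{k\ge0}v_k\langle x,g_k\rangle e_k.$$

The positive numbers $\varepsilon_k$ and $v_k$ are chosen below. All rows and columns are finitely supported, so both operators are closed and densely defined. Also, $0\in\Omega$. Take $h\equiv u$ and $x_0=u+\eta q_0e_0$.

*Part 4: the trajectory.* We show by induction that

$$x_k=t_ku+\sum_{l<k}x_{k,l}e_l+p_ke_k,$$

where:

- (a) $1/2\le t_k\le1$;
- (b) $\alpha^2\eta^2q_k\le p_k\le8\eta q_k$, and $p_k\ge\alpha\eta q_k$ if $k\in S$;
- (c) $x_{k,l}\le0$ and $\langle x_k,f_l\rangle\le0$ for $l<k$, and $x_{k,k-1}\le-\alpha q_k/2$ if $k\ge1$.

These statements hold for $k=0$. Assume that they hold up to $k$. The residuals are the positive parts of $A_ix_k$. Whatever the positive coefficients are, we therefore have $a_{2,k}=t_ku+v_kp_ke_k$. Likewise, $a_{1,k}=\varepsilon_kp_ke_k$ for $k\in S$, and $a_{1,k}=0$ otherwise. Thus, iteration $k$ involves only the coefficients with index $k$, and we may now set

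$$v_k^2=\frac1{p_kq_k},\qquad\varepsilon_k^2=\frac{\sqrt{\theta_{1,k}}}{p_k}.\tag{11}$$

Substitution into the algorithm gives

$$x_{k+1}=\zeta_ku+(1-\zeta_k)x_k-\sigma_k\Big(t_ku+\frac{g_k}{q_k}\Big)-\pi_kf_k.$$

Here,

$$\sigma_k=c_{2,k}\,\frac{t_k^2+p_k/q_k}{t_k^2+\|g_k\|^2/q_k^2+\theta_{2,k}}\in[\alpha q_k^2,\,4q_k^2],$$

because the numerator lies in $[1/4,2]$ and the denominator lies in $[q_k^{-2},3q_k^{-2}]$. Moreover, $\pi_k=0$ for $k\notin S$, and

$$\pi_k=\frac{c_{1,k}p_k}{2+\eta^2}\in[\alpha p_k,\,2p_k]\qquad(k\in S).\tag{12}$$

By (b), $p_k\le\alpha q_k/2$, so $\pi_k\le q_k$.

Statement (a) for $k+1$ follows from (10) and Lemma 3.

If $k\notin S$, then $p_{k+1}=\eta\sigma_k/q_k\in[\alpha\eta q_k,4\eta q_k]$. If $k\in S$, then $k+1\notin S$ and $p_{k+1}=\eta\pi_k\in[\alpha^2\eta^2q_k,\eta q_k]$. With (10), this proves (b) for $k+1$.

For (c), observe that

$$x_{k+1,k}=(1-\zeta_k)p_k-\sigma_k/q_k-\pi_k\in[-5q_k,\,-\alpha q_k/2].$$

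In particular, $\langle x_{k+1},f_k\rangle<0$. The coordinates with $l<k$ are multiplied by $1-\zeta_k$. This preserves their signs and the inequalities for $f_l$ with $l\le k-2$. Finally, if $k\ge1$,

$$\langle x_{k+1},f_{k-1}\rangle\le-\alpha^2q_k/2+5\eta q_k<0.$$

The induction is complete. We have $\langle x_k,u\rangle\ge1/2$ for all $k$, whereas $\langle x,u\rangle\le0$ on $\overline\Omega$.

*Part 5: the problem is of class $\omega$.* By (b) and (9)–(11), we have $v_k\le C\omega(m_k)$. For $k\in S$, comparability also gives

$$\varepsilon_k\le C\theta_k^{1/4}\omega(m_k)^{1/2}\le C\omega(m_k)e^{-\ell_k/4}=C\omega(m_k)e^{-d(m_{k+1}-m_k)}.$$

The operator $A_2$ couples $e_k$ and $e_{k+1}$ only when $m_k=m_{k+1}$. Hence, on the span of the $e_k$, each of $A_1,A_1^*,A_2,A_2^*$ has a tridiagonal matrix with

$$|T_{kl}|\le C\,\omega(m_{\min\{k,l\}})\,e^{-d|m_k-m_l|}.\tag{13}$$

Let the smooth vectors be the finitely supported ones, and put

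$$\|x\|_n^2=\langle x,u\rangle^2+\sum_kw_{n,k}^2\langle x,e_k\rangle^2,\qquad w_{n,k}=\prod_{i=1}^n\frac{\omega(\max\{m_k,i\})}{\omega(i)}.$$

The weights are nondecreasing in both indices, and $\omega(m_k)w_{n,k}\le\omega(n+1)w_{n+1,k}$. Furthermore,

$$\log\frac{w_{n,k+1}}{w_{n,k}}\le d\sum_{i\ge1}\int_{m_k}^{m_{k+1}}\mathbf 1_{\{t>i\}}\frac{dt}t\le d(m_{k+1}-m_k).$$

With (13), this gives $|T_{kl}|\,w_{n,k}\le C\omega(n+1)w_{n+1,l}$, which proves (C1).

Projection onto the orthant does not increase the modulus of any coordinate, and $w_{n,0}=1$. This proves (C2) and (C3).

A point $v$ as in (C4) satisfies every row inequality. Thus, $\langle v,u\rangle\le0$ and $\langle v,e_k\rangle\le\eta\langle v,e_{k+1}\rangle$ for all $k$. Iterating the latter inequality shows that all coordinates of $v$ are nonpositive. Every finite truncation of $v$ therefore belongs to $\Omega$, and $v\in\overline\Omega$. □

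## 4. Consequences

In this section, $\max\{N,M\}\ge2$ and the regularizers are comparable. We say that admissible parameters *succeed* for $\omega$ if Algorithm 1 converges strongly to a point of $\overline\Omega$ for every problem of class $\omega$.

**Corollary 1.** *Fix a gauge and the regularizers. The other parameters can be chosen to succeed if and only if $\sum\kappa_k=\infty$. If $\lim\zeta_k/\kappa_k$ exists in $[0,\infty]$, the parameters succeed if and only if this limit is zero.*

**Proof.** Suppose that $\sum\kappa_k=\infty$. Take $\mu_k=1/2$ and $\zeta_k=\kappa_k/(3+\sum_{j\le k}\kappa_j)$. Then, $\zeta_k/\kappa_k\to0$, and $\sum\zeta_k=\infty$ by the Abel–Dini theorem. Both assertions now follow from Theorems 1 and 2. □

**Corollary 2.** *If the regularizers are bounded away from zero, successful parameters exist if and only if*

$$\int_1^\infty\frac{dt}{\omega(t)^2\log(e\,\omega(t))}=\infty.$$

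*In particular, none exist for $\omega(t)=\sqrt{t\log(et)}$, although this gauge satisfies Carleman's condition (3).*

**Proof.** Here, $\ell_{k+1}\asymp\ell_k\asymp\log(e\,\omega(k+1))$. Hence, $n_{k+1}\le Cn_k$ and $k+1\le n_k\le C(k+1)\ell_k$. For $t\in[n_k,n_{k+1}]$, it follows that $\omega(t)\asymp\omega(n_k)$ and

$$\omega(k+1)\le\omega(t)\le C\ell_k^d\,\omega(k+1).$$

Thus, $\log(e\,\omega(t))\asymp n_{k+1}-n_k$. The integral over $[n_k,n_{k+1}]$ is therefore comparable to $\kappa_k$. □

**Corollary 3.** *Let $\omega(t)=t^s$.*

- *(i) For constant regularizers, successful parameters exist if and only if $s\le1/2$. At $s=1/2$, weights $\zeta_k\asymp1/(k\log k)$ fail, while weights $\zeta_k\asymp1/(k\log k\log\log k)$ succeed.*
- *(ii) For regularizers $\exp(-k^b)$ with $b>0$, successful parameters exist if and only if $s\le1/(2+2b)$. Weights $\zeta_k\asymp k^{-a}$ with $0<a\le1$ succeed if and only if $2s(1+b)<a$.*

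**Proof.** We have $n_k\asymp k\log k$ in (i) and $n_k\asymp k^{1+b}$ in (ii). Apply Theorems 1 and 2 and Corollary 1. □

**Corollary 4.** *For every unbounded gauge, there are admissible regularizers for which no choice of the other parameters succeeds.*

**Proof.** Choose equal regularizers so small that $\omega(n_k)\ge k+1$. □

**Remark 3.** Suppose that the regularizers are omitted, as in [2], and that a step is skipped when its residual vanishes. Then, no parameters succeed for any unbounded gauge, and $A_1$ can be taken compact.

To see this, repeat the proof of Theorem 2 with an auxiliary sequence $\theta_k\le8^{-k}$ for which $\sum\kappa_k<\infty$, and use it in place of $\theta_{1,k}$ in (11). The denominator in (12) becomes $1+\eta^2$, and the stated bounds on $\sigma_k$ and $\pi_k$ remain valid. Moreover, $\varepsilon_k^2\le C2^k8^{-k/2}\to0$.

**Remark 4.** The threshold also matters for matrices. Summing (7) and using (6) gives

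$$\min_{k\le K}E_k^4\le C\,\frac{1+\sum_{k\le K}\zeta_k}{\sum_{k\le K}\kappa_k}.$$

The constant depends only on $\omega$, $C_0$, $L$, the parameters, $\|x_0-\hat x\|$ and $\|h(\hat x)-\hat x\|$. Under the hypothesis of Theorem 1, this is a residual rate that does not involve the operator norms.

Under the hypotheses of Theorem 2, no such rate exists, even for finite-dimensional problems. Indeed, deleting the rows and columns beyond $e_K$ in the example preserves these constants and the iterates $x_0,\dots,x_K$, for which $E_k\ge1/2$.

## 5. Analytical Discussion

The example in Theorem 2 is nonlinear, and its operators are not diagonal. We now show that these features do not cause the threshold. The next example is modeled on the equilibrium part of ([6], Example 2).

**Theorem 3.** *Let $M\ge3$, let the regularizers be comparable, and assume (8). Suppose also that $\theta_k$ is nonincreasing, that $\ell_{2k}\le C\ell_k$, and that $\omega(t)/t^\epsilon$ is nondecreasing for some $\epsilon>0$. On $\ell^2$, take*

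$$\psi_j(z,t)=\frac{\|t\|^2-\|z\|^2}{14s_j},\qquad\varphi_j=0\qquad(j=1,2,3),$$

*and let the other constraints be void. Then, there are nonnegative diagonal operators $B_1,B_2,B_3$ and joint $\omega$-vectors $u$ and $x_0$ such that, with $h\equiv u$, the problem is of class $\omega$, $\Omega=\{0\}$, and $\langle x_k,u\rangle\ge1/2$ for all $k$.*

The extra assumptions hold in Corollary 3, and for the particular gauge in Corollary 2 with constant regularizers.

In the proof, one coordinate at a time keeps the step size of $B_3$ short. Meanwhile, $B_1$ and $B_2$ take turns amplifying the next coordinate.

**Proof.** Here, $I-Q_j=I/8$. Put $F_j=B_j^2$ and $c_{j,k}=\mu_k\gamma_{j,k}\chi_{j,k}/8$. The algorithm becomes

$$x_{k+1}=\zeta_ku+(1-\zeta_k)x_k-\sum_{j=1}^3\sigma_{j,k}F_jx_k,\tag{14}$$

$$\sigma_{j,k}=c_{j,k}\,\frac{\langle F_jx_k,x_k\rangle}{\|F_jx_k\|^2+64\vartheta_{j,k}}.\tag{15}$$

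Note that $\sum_jc_{j,k}\le\mu_k/4$. Put $\alpha=\inf c_{j,k}/16$.

*Part 1: the operators.* Choose an integer $P\ge2$ with $P^{2\epsilon}\ge1+2\alpha^{-4}$. For $m\ge0$, put

$$k_m=P^m-1,\qquad I_m=[k_m,k_{m+1}),\qquad\bar n_m=n_{k_m}.$$

The sequence $\ell_k$ is nondecreasing and satisfies $\ell_{2k}\le C\ell_k$. Hence,

$$P\bar n_m\le\bar n_{m+1}\le CP^m\ell_{k_m}\le C\bar n_m.\tag{16}$$

For a large constant $\Lambda\ge1$, set

$$\Lambda_m=\Lambda\,\omega(\bar n_m)^2,\qquad\nu_m=\Lambda_m^{3/4}\theta_{k_m}^{1/2}\le\Lambda_m.$$

Then, $\Lambda_{m+1}\ge(1+2\alpha^{-4})\Lambda_m$.

Let $u,e_0,e_1,\dots$ be an orthonormal basis. Define $F_1u=F_2u=0$, $F_3u=u$ and $F_je_m=f_{j,m}e_m$. Here, $f_{j,m}=\nu_m$ if $j\in\{1,2\}$ and $j\equiv m\pmod2$, and $f_{j,m}=\Lambda_m$ otherwise. Since $F_3\ge I$, we have $\Omega=\{0\}$, and (C4) holds.

*Part 2: trial step sizes.* Let $\Gamma=(\Gamma_{j,k})$ be any array with entries in $[1/8,2]$. In each $I_m$, define $X_k>0$ by the backward recursion

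$$\frac{c_{3,k}\Gamma_{3,k}}{X_k}-\Big(1-\zeta_k-\sum_jc_{j,k}\Gamma_{j,k}\Big)X_k=\begin{cases}X_{k+1},&k+1\in I_m,\\0,&k+1=k_{m+1}.\end{cases}\tag{17}$$

The bracket lies in $[\mu_k/2,1]$, so $X_k$ exists, is unique, and depends continuously on $\Gamma$. Since the right side is nonnegative, $X_k\le1$. It follows that $c_{3,k}\Gamma_{3,k}/X_k\le2$, so $X_k\ge\alpha$.

For $k\in I_m$, put

$$\hat\sigma_{j,k}=\frac{c_{j,k}}{f_{j,m}}\quad(j=1,2),\qquad\hat\sigma_{3,k}=\frac{c_{3,k}(1+X_k^{-2})}{\Lambda_m},\qquad\sigma_{j,k}=\Gamma_{j,k}\hat\sigma_{j,k}.$$

Then, $\sigma_{j,k}f_{j,m}\ge2\alpha$. By (16), also $\sigma_{3,k}\le C\kappa_k/\Lambda$, where $C$ does not depend on $\Gamma$ or $\Lambda$.

*Part 3: the trial trajectory.* Run (14) with these step sizes. At iteration $k$, the coordinate $x_{k,l}=\langle x_k,e_l\rangle$ is multiplied by $-G_{l,k}$, where

$$G_{l,k}=\sum_j\sigma_{j,k}f_{j,l}-(1-\zeta_k).$$

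For $k\in I_m$ and $l>m$, we have $\sigma_{3,k}\Lambda_l\ge2$. Therefore,

$$G_{l,k}\ge\tfrac12\sum_j\sigma_{j,k}f_{j,l}\ge1.\tag{18}$$

Define the initial point by

$$\langle x_0,u\rangle=1,\qquad x_{0,l}=X_{k_l}\Lambda_l^{-1/2}\prod_{k<k_l}G_{l,k}^{-1}.$$

For large $\Lambda$, condition (8) and Lemma 3 give $t_k:=\langle x_k,u\rangle\in[1/2,1]$.

Let $k\in I_m$. The left side of (17) equals $G_{m,k}X_k$. Hence, $x_{k,l}=0$ for $l<m$, and $|x_{k,m}|=X_k\Lambda_m^{-1/2}$. For $l>m$, (18) gives

$$|x_{k,l}|\le|x_{k+1,l}|\le\Lambda_l^{-1/2},\qquad f_{j,l}|x_{k,l}|\le\frac{2|x_{k+1,l}|}{\sigma_{j,k}}\le\frac{f_{j,m}}\alpha\,\Lambda_l^{-1/2}.\tag{19}$$

*Part 4: a fixed point.* The $m$-th coordinate contributes $f_{j,m}X_k^2/\Lambda_m$ to the numerator in (15), and $f_{j,m}^2X_k^2/\Lambda_m$ to the denominator. Call these the main terms. We have $\sum_{l>m}\Lambda_l^{-1}\le\alpha^4/(2\Lambda_m)$. By (19), the coordinates $l>m$ therefore add at most half of the main term to each.

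The main term of the denominator is at least $\alpha^2\Lambda^{1/2}\theta_{k_m}$, and at least $\alpha^2\Lambda$ when $j=3$. Also, $\vartheta_{j,k}\le C\theta_{k_m}$. For large $\Lambda$, the term $64\vartheta_{j,k}$, together with $t_k^2$ when $j=3$, thus adds at most another half.

Consequently, the denominator lies between one and two times its main term. For $j=1,2$, the numerator lies between $1$ and $3/2$ times its main term. For $j=3$, it lies between $\frac14(1+X_k^2)$ and $\frac32(1+X_k^2)$. The right side of (15) therefore equals $\Gamma'_{j,k}\hat\sigma_{j,k}$ with $\Gamma'_{j,k}\in[1/8,2]$.

Each coordinate of $x_k$ depends continuously on finitely many entries of $\Gamma$. By (19), the series in (15) converge uniformly in $\Gamma$. So, $\Gamma\mapsto\Gamma'$ is a continuous self-map of a product of compact intervals. By the Schauder–Tychonoff theorem, it has a fixed point. For this $\Gamma$, equation (15) holds, and the trial trajectory is the trajectory of Algorithm 1.

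*Part 5: smoothness.* For $k\in I_m$, use in (18) the index $j\in\{1,2\}$ with $j\equiv m\pmod 2$. For large $\Lambda$,

$$G_{m+1,k}\ge\frac{\alpha\Lambda_m}{\nu_m}\ge\alpha\Lambda^{1/4}\left(\frac{\omega(k_m+1)}{\theta_{k_m}}\right)^{1/2}\ge e^{\ell_{k_m}/2}.$$

The interval $I_m$ contains at least $P^m$ integers. By (16), $|x_{0,l}|\le e^{-c\bar n_l}$ for $l\ge1$.

Put $c'=\min\{1,c/(2d)\}$. Multiplying the inequalities $\omega(t)\le(c')^{-d}\omega(i)\max\{1,c't/i\}^d$ for $1\le i\le n$ gives

$$\omega(t)^n\le(c')^{-dn}\,\omega(1)\cdots\omega(n)\,e^{ct/2}.$$

Thus, every product $W$ of $n$ of the operators satisfies

$$\|Wx_0\|^2\le1+\sum_l\Lambda_l^n\,x_{0,l}^2\le C^{n+1}\big(\omega(1)\cdots\omega(n)\big)^2.$$

So, $x_0$ is a joint $\omega$-vector, as is $u$. The norms of Remark 2 give (C1) and (C3). They also give (C2), because the resolvents are multiples of the identity. □

## 6. Conclusions

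The algorithm of [6] remains strongly convergent for unbounded operators on problems of class $\omega$, provided that $\zeta_k=o(\kappa_k)$. With two output sets in one family and comparable regularizers, this scale is sharp, and $\sum\kappa_k=\infty$ is the exact condition for successful parameters to exist. The regularizer is therefore more than a safeguard against division by zero. In this setting, constant regularizers cost a logarithmic factor relative to Carleman's condition, and geometrically decaying ones halve the critical Gevrey order. Without a regularizer, no unbounded gauge suffices.

We have not determined the threshold for $N=M=1$, or decided whether two diagonal operators suffice in Theorem 3. Oscillating weights that satisfy neither $\zeta_k=o(\kappa_k)$ nor (8) are also left open.
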